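# Sharp risk bounds for estimating a heavy-tailed mean from a known background

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the mean of a nonnegative population can be estimated when its tail has a bounded, Lipschitz density ratio with respect to a known background law. The background need only have a finite mean and unbounded support. The optimal estimator is a Winsorized mean plus a ratio estimate of the part removed. At every sample size it has the least variance, under proportional tails, among all estimators that obey its bias bound. With a threshold tuned to the bounds on the density ratio, it also attains exact asymptotic constants. Under a mean-square bound on the Lipschitz constant, it is minimax for squared error when the variance is infinite, and guarantees the largest possible second-order gain over the sample mean when the variance is finite. Under a uniform bound and infinite variance, it gives the shortest equal-tailed fixed-length confidence intervals. For Pareto-type backgrounds of infinite variance, the exponential tilting estimator of Fithian and Wager needs an explicit multiple of the sample size to reach the same worst-case asymptotic error. The multiple tends to 8/3 as the tail index tends to one.

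## 1. Introduction

We consider estimating the mean $\mu$ of a nonnegative, heavy-tailed law $F$ from independent draws $X_1,\ldots,X_n$, helped by a related background law $F_0$ that has been observed often enough to be treated as known. The problem was posed by Fithian & Wager (2015), for whom $F$ and $F_0$ describe revenue per user in a small treatment arm and in the untreated population. They keep the empirical law below a threshold. Above it they fit, by maximum likelihood, an exponential tilt of the background tail with sufficient statistic $x/(\kappa+x)$. When both laws have tail index $1/2<\gamma<1$ and second-order exponent $\beta$, they obtain an asymptotic mean squared error of order
$$n^{(2\gamma-2-2\gamma\beta)/(1+2\gamma\beta)}.\tag{1}$$

A rate cannot tell us whether a single threshold, this statistic and this way of fitting it are the right choices. Nor does (1) cover finite variance, as in their main simulation, or backgrounds so heavily rounded that they are not regularly varying.

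We answer these questions with exact constants, assuming that $dF/dF_0$ is bounded above and below in the tail and is Lipschitz on the scale of the sufficient statistic. The answer has the same form for every background with finite mean and unbounded support. A single threshold is enough and the statistic of Fithian and Wager is the right one, but it should enter through a ratio estimate rather than through maximum likelihood. For a Pareto-type tail with $\gamma=0.8$, maximum likelihood needs 87% more observations to reach the same worst-case asymptotic error.

Our approach follows the theory of linear functionals in approximately linear and Gaussian models (Sacks & Ylvisaker, 1978; Donoho, 1994; Armstrong & Kolesár, 2018), from which we take the idea of a hardest one-dimensional subfamily. Low (1995) found exact bias–variance frontiers in the Gaussian setting. Our bounds for squared error use the information inequality in the manner of Hodges & Lehmann (1951) and Levit (1980). What is new here is an explicit solution of the extremal problem for an arbitrary background, together with the fact that its hardest subfamily is regular however irregular the background may be.

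For the tail index, optimal rates are due to Hall & Welsh (1984), and Drees (2001) obtained minimax risk bounds through a white noise limit. For the mean without a background, Dang et al. (2023) give distribution-specific bounds up to constant factors, and van Parys & Zwart (2026) give sharp constants over moment classes. Chen (2026) studies the gain from a massive auxiliary sample under a parametric model for the density ratio. We know of no earlier sharp constant for the present problem.

## 2. Ratio estimation of the tail

### 2.1. A neighbourhood of the exponential family

Throughout, $Y\sim F_0$ is nonnegative, with finite mean $\mu_0$ and unbounded support. Let $T:[0,\infty)\to[0,1)$ be concave and continuously differentiable, with $T'>0$ and $T(x)\to1$ as $x\to\infty$. The leading example is $T(x)=x/(\kappa+x)$.

Fix $t_0\ge0$ and $0<c<C$ with $C\operatorname{pr}(Y>t_0)<1$. Let $\mathcal F$ consist of the laws on $[0,\infty)$ that are arbitrary on $[0,t_0]$ and satisfy $dF=\lambda\,dF_0$ beyond $t_0$, where, for some finite $\ell$,
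$$c\le\lambda(x)\le C,\qquad|\lambda(x)-\lambda(y)|\le\ell\,|T(x)-T(y)|\qquad(x,y>t_0).\tag{2}$$
Write $\ell(F)$ for the infimum of the possible values of $\ell$. Thus $\ell(F)=0$ means that the two tails are proportional.

For suitable $c$, $C$ and $t_0$, the class contains any given tilt $\lambda\propto e^{\eta T}$. With $T(x)=x/(\kappa+x)$, it also covers any two generalized Pareto laws with the same positive tail index, since their density ratio is a smooth positive function of $T\in[0,1]$. The choice $T(x)=1-(1+x)^{-\beta}$ gives $\lambda(x)=\lambda(\infty)+O(x^{-\beta})$, a density ratio analogue of the second-order condition behind (1).

### 2.2. The estimator

For a threshold $t\ge t_0$, define
$$W_t(x)=\{T(x)-T(t)\}_+,\qquad b_t=\frac{E(Y-t)_+}{E\,W_t(Y)},\qquad\psi_t(x)=\min(x,t)+b_tW_t(x).$$
Our estimator is
$$\hat\mu_t=\frac1n\sum_{i=1}^n\psi_t(X_i).\tag{3}$$
It Winsorizes at $t$, then restores the missing part by multiplying the average of the bounded statistic $W_t$ by a ratio taken from the background. When $T(x)=x/(\kappa+x)$, the function $W_t$ is a multiple of the Fithian–Wager statistic of the excess $x-t$, with bandwidth $\kappa+t$.

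The variance and bias of (3) are governed by
$$v_t=\operatorname{var}\{\psi_t(Y)\},\qquad B_t=E\big[\{Y-\psi_t(Y)\}W_t(Y)\big].$$
Both are positive and finite, and $\operatorname{cov}\{Y,\psi_t(Y)\}=v_t+b_tB_t$; see §A.1.

### 2.3. Choosing the threshold

Given a bound $L>0$ on the Lipschitz constant, we choose $t$ for squared error by solving
$$nL^2B_t=w\,b_t,\tag{4}$$
where $w=C$ if $\operatorname{var}(Y)=\infty$ and $w=c$ otherwise. For a confidence interval with normal quantile $z>0$, we solve
$$nL^2v_t=z^2C\,b_t^2.\tag{5}$$
Both equations have solutions for large $n$, and every sequence of solutions tends to infinity. Any solution may be used. We do not study adaptation to $L$, $c$ or $C$.

## 3. Optimality theory for mean estimation

An estimator $\tilde\mu$ is any measurable function of $X_1,\ldots,X_n$, and may depend on $F_0$. Knowledge of $F_0$ is at least as useful as any background sample. Proofs are given in the Appendix.

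Our first result shows that, as $t$ varies, (3) traces out an exact bias–variance frontier.

**Theorem 1.** *Let $n\ge1$ and $t>t_0$. Then*
$$|E_F(\hat\mu_t)-\mu(F)|\le B_t\,\ell(F)\qquad(F\in\mathcal F).\tag{6}$$
*If another estimator $\tilde\mu$ obeys the same bound, then at every $F\in\mathcal F$ for which $\lambda$ is a constant in $(c,C)$,*
$$\operatorname{var}_F(\tilde\mu)\ge\operatorname{var}_F(\hat\mu_t)+E_F(\tilde\mu-\hat\mu_t)^2.$$

We next remove all restrictions on bias. Let $\mathcal F_L=\{F\in\mathcal F:\ell(F)\le L\}$, and let $\Pi_L$ be the set of finitely supported distributions $\pi$ on $\mathcal F$ with $\int\ell^2\,d\pi\le L^2$. A member of $\Pi_L$ describes a collection of experiments whose Lipschitz constants are at most $L$ in root mean square. Define
$$R_n=\inf_{\tilde\mu}\sup_{\pi\in\Pi_L}\int\operatorname{MSE}_F(\tilde\mu)\,d\pi(F).$$
We write $x_n\sim y_n$ when $x_n/y_n\to1$.

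**Theorem 2.** *Suppose that $\operatorname{var}(Y)=\infty$, and let $t$ solve (4). Then*
$$R_n\sim\frac Cn\operatorname{cov}\{Y,\psi_t(Y)\},$$
*and $\hat\mu_t$ attains $R_n$ up to a factor $1+o(1)$. Moreover,*
$$\{4/5+o(1)\}R_n\le\inf_{\tilde\mu}\sup_{F\in\mathcal F_L}\operatorname{MSE}_F(\tilde\mu)\le R_n.\tag{7}$$

We do not identify the constant in (7). The bound shows that no estimator can asymptotically reduce the maximum risk of $\hat\mu_t$ over $\mathcal F_L$ by more than 20%.

When the variance is finite, the background helps only at second order. The natural quantity is then the largest gain over the sample mean that can be guaranteed,
$$G_n=\sup_{\tilde\mu}\inf_{\pi\in\Pi_L}\int\{\operatorname{MSE}_F(\bar X)-\operatorname{MSE}_F(\tilde\mu)\}\,d\pi(F).$$

**Theorem 3.** *Suppose that $\operatorname{var}(Y)<\infty$, and let $t$ solve (4). Then*
$$G_n\sim\frac cn\operatorname{cov}\{Y,\,Y-\psi_t(Y)\}>0,$$
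*and $\hat\mu_t$ attains $G_n$ up to a factor $1+o(1)$.*

For confidence intervals we obtain an exact constant over $\mathcal F_L$ itself, at every fixed level. Let $0<\delta<1/2$ and $z=\Phi^{-1}(1-\delta)$. Following Huber (1968), let $H_n$ be the infimum of those $H$ for which some estimator satisfies
$$\operatorname{pr}_F(\tilde\mu>\mu+H)\le\delta,\qquad\operatorname{pr}_F(\tilde\mu<\mu-H)\le\delta\qquad(F\in\mathcal F_L).\tag{8}$$

**Theorem 4.** *Suppose that $\operatorname{var}(Y)=\infty$, and let $t$ solve (5). Then*
$$H_n\sim z(Cv_t/n)^{1/2}+LB_t.$$
*For every $\zeta>0$ and all large $n$, the estimator $\hat\mu_t$ satisfies (8) with $H=(1+\zeta)H_n$.*

The lower bounds in Theorems 2–4 use only laws with $\lambda\propto e^{\eta T}$ beyond $t$. For $T(x)=x/(\kappa+x)$, they therefore remain true even if the Fithian–Wager model is known to hold exactly above that threshold.

## 4. Examples and comparisons

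### 4.1. Pareto-type backgrounds

Throughout this section, suppose that
$$\operatorname{pr}(Y>x)\sim Ax^{-\alpha},\qquad\alpha=1/\gamma\in(1,2)\cup(2,\infty),\qquad T(x)=1-(1+x)^{-\beta},\tag{9}$$
with $A,\beta>0$. The case $\beta=1$ is the Fithian–Wager statistic, with $\kappa$ as the unit of measurement.

**Corollary 1.** *Under (9), the solution of (4) satisfies*
$$t^{\alpha+2\beta}\sim\frac{nL^2A}{w}\,\frac{\alpha\beta^2(1+\beta)}{(\alpha+\beta-1)(\alpha+\beta)^2(\alpha+2\beta)}.$$
*Both $R_n$, when $\gamma>1/2$, and $G_n$, when $\gamma<1/2$, are asymptotic to*
$$\frac{\alpha(1+\beta)}{(\alpha-1)^2\,|2-\alpha|\,(\alpha+\beta-1)}\;\frac{wA\,t^{2-\alpha}}n.$$

This expression has order (1). The exponent of Fithian and Wager thus describes the whole risk when the variance is infinite, and the attainable gain when it is finite.

### 4.2. Comparison with exponential tilting

Let $\beta=1$. Write $\hat\mu^{S}_u$ for the Fithian–Wager estimator with known background, threshold $u$ and statistic $W_u$. Its bandwidth $1+u$ agrees asymptotically with their recommendation.

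The linear term of this estimator is $\hat\mu_u^{\rm lin}=n^{-1}\sum\phi_u(X_i)$. Here $\phi_u(x)=x$ for $x\le u$, while beyond $u$ the function $\phi_u$ is the least squares fit of $Y$ on $1$ and $W_u(Y)$, given $Y>u$. At $F=F_0$, the variance of $\hat\mu_u^{\rm lin}$ is the variance formula of their Theorem 1. Define
$$K=\gamma(1+2\gamma)\left\{\frac{4(1+\gamma)}{(1+2\gamma)^{1+1/\gamma}}\right\}^{2\gamma-1}.$$

**Proposition 1.** *Assume (9) with $\beta=1$. Let $u=\theta t$, where $t$ solves (4) and $\theta>0$ is fixed.*

*(a) If $\gamma>1/2$, then $\hat\mu_u^{S}-\hat\mu_u^{\rm lin}=o_p(R_n^{1/2})$ uniformly on $\mathcal F_L$. At the best $\theta$, the worst-case mean squared error of $\hat\mu_u^{\rm lin}$, over either $\mathcal F_L$ or $\Pi_L$, is asymptotic to $K^{2/(1+2\gamma)}R_n$.*

*(b) If $\gamma<1/2$, then at the best $\theta$ the gain that $\hat\mu_u^{\rm lin}$ guarantees over $\Pi_L$ is asymptotic to $K^{2/(1+2\gamma)}G_n$.*

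Since $R_n$ is asymptotically proportional to $n^{-2/(1+2\gamma)}$, the constant $K$ in (a) is a ratio of sample sizes. Part (b) concerns only the linear term. Table 1 gives some values.

*Table 1. Linearized exponential tilting relative to the optimum*

| $\gamma$ | 0.25 | 0.45 | 0.6 | 0.8 | $\to1$ |
|---|---|---|---|---|---|
| Fraction of the attainable gain | 0.36 | 0.88 | | | |
| Ratio of mean squared errors | | | 1.23 | 1.62 | 1.92 |
| Ratio of sample sizes | | | 1.26 | 1.87 | 2.67 |

The two methods differ visibly at the threshold. The function $\psi_t$ is continuous and increasing, whereas $\phi_u$ jumps from $u$ down to about $u(\alpha+1)(\alpha-2)/\{\alpha(\alpha-1)\}$, which is negative when the variance is infinite. In that case, with $u=t$ and $\lambda$ tending to $C$, the variance of $\hat\mu_u^{\rm lin}$ alone is asymptotic to $2\gamma R_n$.

These are worst-case comparisons. If $\lambda$ is known to be smoother than (2) requires, maximum likelihood removes the leading bias, can use a lower threshold, and may do better than (3).

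### 4.3. A finite background sample

Given an independent sample $Y_1,\ldots,Y_N$ from $F_0$, let $\check\mu_t$ be (3) with $b_t$ replaced by $\sum(Y_j-t)_+/\sum W_t(Y_j)$, where $0/0=0$.

**Proposition 2.** *Assume (9) with $\gamma>1/2$, let $t$ solve (4) or (5), and let $N/n\to\infty$. Then, uniformly on $\mathcal F_L$,*
$$\check\mu_t=\hat\mu_t+\lambda(\infty)(\bar Y-\mu_0)+o_p(H_n).$$

The bound of Theorem 4 is therefore attained by $\check\mu_t$ once $N^{\gamma-1}=o(H_n)$. This is weaker than the condition $N^{\gamma-1}=o(n^{-1/2})$ of Fithian and Wager.

## Appendix: Proofs

### A.1. Notation and basic properties

We usually drop the subscript $t$. An expectation without a subscript refers to $Y\sim F_0$. Put
$$r(x)=x-\psi(x),\qquad\rho_F=E_F(r),\qquad\varepsilon=tT'(t)+1-T(t).$$
The bias of $\hat\mu$ is $-\rho_F$. Concavity gives $tT'(t)\le2\{T(t)-T(t/2)\}$, so $\varepsilon\to0$ as $t\to\infty$.

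Concavity also gives $W(x)\le T'(t)(x-t)_+$, whence $b\ge1/T'(t)$. Thus $\psi'=1\le bT'$ below $t$, while $\psi'=bT'$ above $t$. It follows that
$$|\psi(x)-\psi(y)|\le b\,|T(x)-T(y)|,\qquad0\le\psi\le\varepsilon b.\tag{10}$$

The residual $r$ vanishes on $[0,t]$, is convex on $[t,\infty)$ and tends to infinity. Hence there is $\xi\ge t$ with $r\le0$ on $[0,\xi]$ and $r>0$ beyond $\xi$. The definition of $b$ gives $E(r)=0$. Therefore
$$r\{T-T(\xi)\}\ge0,\qquad E[r\{T-T(\xi)\}]=B>0,\qquad E(r\psi)=bB.\tag{11}$$
Strict positivity uses the unbounded support. The last identity gives $\operatorname{cov}(Y,\psi)=v+bB$. Also $v>0$, because $\psi$ is strictly increasing.

By dominated convergence, $b$, $B$ and $v$ are continuous in $t\in[t_0,\infty)$. As $t\to\infty$ we have $b\to\infty$, $B\le E(Y-t)_+\to0$ and $b^2/v\ge\varepsilon^{-2}\to\infty$. This proves the claims about (4) and (5).

If $\operatorname{var}(Y)=\infty$, then $v\to\infty$ by Fatou's lemma, since $E(\psi)=\mu_0$. For $F\in\mathcal F$ we have $E_F(\psi)\le t_0+C\mu_0$, and the interval $[0,t_0]$ contributes at most $t_0^2$ to any second moment of $\psi$. So in this case, uniformly on $\mathcal F$,
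$$\{\inf\lambda+o(1)\}v\le\operatorname{var}_F(\psi)\le\{\sup\lambda+o(1)\}v.\tag{12}$$

### A.2. Proof of Theorem 1

Since $E(r)=0$, we have $\rho_F=E[r\{\lambda-\lambda(\xi)\}]$. Now (6) follows from (2) and (11).

Let $F$ have $\lambda\equiv a\in(c,C)$, and write $\mu=\mu(F)$. Both estimators are unbiased at $F$, and we may assume that $\operatorname{var}_F(\tilde\mu)<\infty$. For small $\theta>0$, the law $dF^\theta=\{1+\theta(\psi-\mu)\}\,dF$ belongs to $\mathcal F$. By (10) and (11),
$$\ell(F^\theta)\le\theta ab,\qquad\mu(F^\theta)=\mu+\theta\{\operatorname{var}_F(\psi)+abB\}.$$
The bias bound for $\tilde\mu$ therefore gives $E_{F^\theta}(\tilde\mu)\ge\mu+\theta\operatorname{var}_F(\psi)$.

The left side is a polynomial in $\theta$, with value $\mu$ and derivative $n\operatorname{cov}_F(\tilde\mu,\hat\mu)$ at zero. Hence $\operatorname{cov}_F(\tilde\mu-\hat\mu,\hat\mu)\ge0$. Expanding the variance of $\hat\mu+(\tilde\mu-\hat\mu)$ completes the proof. $\square$

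### A.3. The least favourable family

Fix $a\in(c,C)$ and $M<\infty$. Let $P_0$ equal $aF_0$ on $(t_0,\infty)$ and put its remaining mass at zero. Define
$$dP_s\propto\exp(s\psi/b)\,dP_0\qquad(|s|\le M).$$
A subscript $s$ refers to $P_s$. The following estimates are uniform in $s$ as $t\to\infty$.

By (10), $dP_s/dP_0$ lies between $e^{-M\varepsilon}$ and $e^{M\varepsilon}$. Hence $\lambda_s\to a$ uniformly, $P_s\in\mathcal F$ for large $t$, and
$$\ell(P_s)\le ae^{M\varepsilon}|s|.\tag{13}$$
The mean value theorem gives $\lambda_s(x)-\lambda_s(\xi)=\{1+o(1)\}as\{T(x)-T(\xi)\}$, uniformly in $x>t$. Multiply by $r$ and integrate. Because the integrand in (11) is nonnegative, we obtain
$$\rho(s):=E_s(r)=\{1+o(1)\}asB.\tag{14}$$
If $\operatorname{var}(Y)=\infty$, then (12) and the identity $dE_s(\psi)/ds=\operatorname{var}_s(\psi)/b$ also give
$$E_s(\psi)-\mu(P_0)=\{1+o(1)\}\frac{asv}b,\qquad\mu(P_s)-\mu(P_0)=\{1+o(1)\}as\Big(\frac vb+B\Big).\tag{15}$$

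Let $Z$ have density $g^2$, where $g$ is continuously differentiable with compact support. Put $m=E(Z^2)$ and $J=4\int(g')^2$. We can arrange that $m<1$, with $m$ and $J$ both arbitrarily close to one, by smoothly cutting off a centred normal density of variance slightly below one. Let $q$ be the density of $LZ/a$, and take $M$ large enough to cover its support.

The next lemma shows that, on average over $q$, no estimator improves on $\hat\mu$ by more than a small fraction of its squared bias.

**Lemma 1.** *Let $t$ solve (4), and put $\Delta=m-2a/w+a^2J/w^2$. Uniformly over all estimators,*
$$\int\operatorname{MSE}_s(\tilde\mu)\,q(s)\,ds\ge\int\operatorname{MSE}_s(\hat\mu)\,q(s)\,ds-\{\Delta+o(1)\}L^2B^2.$$

*Proof.* For fixed $n$ the likelihood ratios are bounded and smooth in $s$. So $\operatorname{MSE}_s(\tilde\mu)$ is either infinite for all $s$, or finite and continuous. Assume the latter, and let $k(s)=E_s(\tilde\mu-\hat\mu)$. Then $k'(s)=(n/b)\operatorname{cov}_s(\tilde\mu-\hat\mu,\hat\mu)$, and
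$$\operatorname{MSE}_s(\tilde\mu)-\operatorname{MSE}_s(\hat\mu)=E_s(\tilde\mu-\hat\mu)^2+\frac{2b}nk'-2k\rho\ \ge\ k^2+\frac{2b}nk'-2k\rho.$$
Integrate against $q$, integrate the middle term by parts, and complete the square in $k$. The result is at least
$$-\int_{q>0}\Big(\rho+\frac bn\,\frac{q'}q\Big)^2q\,ds.$$
Now use (14), the relation $b/n=L^2B/w$, and
$$\int s^2q\,ds=\frac{mL^2}{a^2},\qquad\int sq'\,ds=-1,\qquad\int_{q>0}\frac{(q')^2}q\,ds=\frac{a^2J}{L^2}.\qquad\square$$

By (13), the mean of $\ell(P_s)^2$ under $q$ is at most $me^{2M\varepsilon}L^2$, which is strictly below $L^2$ for large $n$. Sufficiently fine discretizations of $q$ therefore belong to $\Pi_L$. Since finite risks are continuous in $s$, averages over $q$ may be used to bound $R_n$ and $G_n$. Finally, $\Delta\to0$ as $a\to w$ and $m,J\to1$.

### A.4. Proof of Theorem 2

By (4), the claimed value of $R_n$ is
$$R=C(v+bB)/n=Cv/n+L^2B^2.$$
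By (6) and (12), $\operatorname{MSE}_F(\hat\mu)\le\{C+o(1)\}v/n+\ell(F)^2B^2$ uniformly on $\mathcal F$. Averaging over $\pi$ gives the upper bound.

By Lemma 1, (12) and (14),
$$R_n\ge\{a+o(1)\}v/n+\{m-\Delta+o(1)\}L^2B^2.$$
Letting $a\uparrow C$ and $m,J\to1$ proves that $R_n\sim R$.

The upper bound in (7) holds because $\Pi_L$ contains the point masses on $\mathcal F_L$. For the lower bound we use two published results.

* The minimax mean squared error for $\theta\in[-\tau,\tau]$, from one $N(\theta,1)$ observation, is at least $(4/5)\tau^2/(1+\tau^2)$ (Donoho et al., 1990).
* By the asymptotic minimax theorem, this value also bounds from below the limiting minimax risk in any sequence of experiments that converges to this normal experiment (Le Cam, 1986).

Let $s_0=L/C$. By (13), $P_s\in\mathcal F_L$ for $|s|\le s_0$ and large $n$. Put $\sigma=b/(nav)^{1/2}$ and $\tau_n=s_0/\sigma$, so that (4) gives $\tau_n^2=av/(CbB)$. We claim that every estimator has maximum risk on this family at least
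$$\Big\{\frac45+o(1)\Big\}\frac{a^2s_0^2(v/b+B)^2}{1+\tau_n^2}.\tag{16}$$
It suffices to consider subsequences along which $\tau_n\to\tau\in[0,\infty]$.

Suppose that $\tau>0$, so that $\sigma$ is bounded, and fix $\tau'<\tau$. For $|\theta|\le\tau'$, the log likelihood ratio of $P_{\sigma\theta}^n$ to $P_0^n$ is
$$\theta(nav)^{-1/2}\sum_i\{\psi(X_i)-\mu(P_0)\}-\theta^2/2+o(1).$$
The normalized summands are bounded by $\varepsilon\sigma\to0$, so the experiments converge to $N(\theta,1)$. Apply the two quoted results with (15), and let $\tau'\uparrow\tau$. This gives (16).

If $\tau=0$, the Kullback–Leibler divergence between $P_{s_0}^n$ and $P_{-s_0}^n$ is $O(\tau_n^2)\to0$. The average risk at these two laws is then at least $1+o(1)$ times the square of half the difference of their means. Again (16) follows.

Since $1+\tau_n^2\le1+v/(bB)$, the quantity (16) is at least $\{4/5+o(1)\}(a/C)^2R$. Let $a\uparrow C$. $\square$

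### A.5. Proof of Theorem 3

Let $D=r^2+2r\{\psi-\psi(\xi)\}$. This function is nonnegative and vanishes on $[0,t]$. By (11),
$$d:=E(D)=E(r^2)+2bB=\operatorname{var}(Y)-v.$$
By (4), the claimed value of $G_n$ is
$$G=c(d-bB)/n=cd/n-L^2B^2.$$
Since $2bB\le d$, we have $0<L^2B^2\le cd/(2n)\le G$.

For every $F\in\mathcal F$, expanding $\operatorname{var}_F(\psi+r)$ gives
$$\operatorname{var}_F(X)-\operatorname{var}_F(\psi)=E_F(D)+2\rho_F\{\psi(\xi)-E_F(\psi)\}-\rho_F^2.$$
By (6) and (10), the middle term is at most $2\ell(F)B\varepsilon b\le\varepsilon\ell(F)d$ in absolute value. Hence
$$\Big|\operatorname{MSE}_F(\bar X)-\operatorname{MSE}_F(\hat\mu)-\frac{E_F(D)}n+\Big(1+\frac1n\Big)\rho_F^2\Big|\le\frac{\varepsilon\ell(F)d}n.\tag{17}$$
Now $E_F(D)\ge cd$, and $\int\ell\,d\pi\le L$ for $\pi\in\Pi_L$. The average gain of $\hat\mu$ is therefore at least
$$(c-\varepsilon L)d/n-(1+1/n)L^2B^2=\{1+o(1)\}G.$$

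Conversely, $E_s(D)=\{a+o(1)\}d$. Combining (14), (17) and Lemma 1, we find that
$$G_n\le\{a+o(1)\}d/n-\{m-\Delta+o(1)\}L^2B^2.$$
Both $d/n$ and $L^2B^2$ are bounded by fixed multiples of $G$. Letting $a\downarrow c$ and $m,J\to1$ gives $\limsup G_n/G\le1$. $\square$

### A.6. Proof of Theorem 4

By (5), the claimed half-length is
$$h=z(Cv/n)^{1/2}+LB=L(v/b+B).$$
The Berry–Esseen theorem, (10) and (12) show that the standardized law of $\hat\mu$ is within $O\{\varepsilon b/(nv)^{1/2}\}=O(\varepsilon)$ of the standard normal in Kolmogorov distance, uniformly on $\mathcal F$. With $H=(1+\zeta)h$, it follows from (6) and (12) that both error probabilities of $\hat\mu$ are at most $\Phi\{-(1+\zeta)z\}+o(1)<\delta$.

For the lower bound take $s_0=L/C$, so that $P_{\pm s_0}\in\mathcal F_L$ for large $n$. By (5) and (15), under these two laws
$$\frac{\hat\mu-\mu(P_0)}{(av/n)^{1/2}}\to N\{\pm z(a/C)^{1/2},\,1\}$$
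in distribution. Their likelihood ratio is increasing in $\hat\mu$. By the Neyman–Pearson lemma, the two error probabilities of any test between them sum to at least $2\Phi\{-z(a/C)^{1/2}\}+o(1)$, which exceeds $2\delta$ for large $n$.

If (8) held with $2H<\mu(P_{s_0})-\mu(P_{-s_0})$, then comparing $\tilde\mu$ with the midpoint of the two means would give a test with both errors at most $\delta$. This is impossible, so (15) gives $H_n\ge\{a/C+o(1)\}h$. Let $a\uparrow C$. $\square$

### A.7. Proof of Corollary 1

Let $p_t=\operatorname{pr}(Y>t)$ and $V=(1+t)/(1+Y)$. On the event $Y>t$,
$$Y-t=(1+t)(V^{-1}-1),\qquad W(Y)=(1+t)^{-\beta}(1-V^\beta).$$
Given $Y>t$, the variable $V$ converges in distribution to the law with density $\alpha y^{\alpha-1}$ on $(0,1)$. By Karamata's theorem, its moment of order $j>-\alpha$ converges to $\alpha/(\alpha+j)$. If $\alpha<2$, then also $E(Y^2;Y\le t)\sim p_tt^2\alpha/(2-\alpha)$.

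It follows that $b\sim b_*t^{1+\beta}$ and $B\sim B_*p_tt^{1-\beta}$. Moreover, $v\sim v_*p_tt^2$ if $\alpha<2$, and $d\sim-v_*p_tt^2$ if $\alpha>2$. With expectations taken under the limit law of $V$, the constants are
$$b_*=\frac{E(V^{-1}-1)}{E(1-V^\beta)}=\frac{\alpha+\beta}{\beta(\alpha-1)},$$
$$B_*=E\big[\{V^{-1}-1-b_*(1-V^\beta)\}(1-V^\beta)\big]=\frac{\alpha\beta(1+\beta)}{(\alpha-1)(\alpha+\beta-1)(\alpha+\beta)(\alpha+2\beta)},$$
$$v_*=\frac\alpha{2-\alpha}+E\big[\{1+b_*(1-V^\beta)\}^2\big]=\frac{2\alpha(1+\beta)}{(2-\alpha)(\alpha-1)^2(\alpha+2\beta)}.$$
Equation (4) now gives $t^{\alpha+2\beta}\sim nL^2AB_*/(wb_*)$. Direct calculation shows that
$$(2-\alpha)v_*=2(\alpha+\beta-1)b_*B_*,\qquad v_*+b_*B_*=\frac{\alpha(1+\beta)}{(\alpha-1)^2(2-\alpha)(\alpha+\beta-1)}.\tag{18}$$
Substitute into $R=C(v+bB)/n$ and $G=c(d-bB)/n$. $\square$

### A.8. Proof of Proposition 1

Define $V$ as in §A.7, with $u$ in place of $t$. Under the limit law, the least squares fit of $V^{-1}$ on $1$ and $V$ is
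$$f(V)=\frac{\alpha+1}{\alpha-1}\Big(2-\frac{\alpha+2}\alpha V\Big).$$
By convergence of moments, $\phi_u(Y)/u-f(V)\to0$ uniformly on $Y>u$. The analogue of $v_*$ is therefore
$$v_*^S=\frac\alpha{2-\alpha}+E\{f(V)^2\}=\frac4{\alpha(2-\alpha)(\alpha-1)^2}=2\gamma(v_*+b_*B_*).$$
These formulas also give the two remarks following Table 1.

We next find the worst-case bias. Let $Q(x)=E\{Y-\phi_u(Y);\,Y>x\}$. Since $Q(u)=0$, Fubini's theorem shows that the bias of $\hat\mu_u^{\rm lin}$ is $-\int_u^\infty Q\,d\lambda$. Its absolute value is at most $\ell(F)B_u^S$, where $B_u^S=\int_u^\infty|Q|\,dT$.

The value $LB^S_u$ is attained when $\lambda$ is constant on $(t_0,u]$ and $d\lambda=L\operatorname{sign}(Q)\,dT$ beyond $u$. This function has total variation at most $L/(1+u)$. It can thus be placed inside $[c,C]$ and within $o(1)$ of $w$.

With $y=(1+u)/(1+x)$, we have the bounded convergence
$$\frac{Q(x)}{up_u}\to\int_0^y\{s^{-1}-f(s)\}\alpha s^{\alpha-1}\,ds=\frac d{dy}\,\frac{y^\alpha(1-y)^2}{\alpha-1}.$$
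The function $y^\alpha(1-y)^2$ rises to a maximum at $y=\alpha/(\alpha+2)$ and then falls to zero. Since $|dT|=|dy|/(1+u)$,
$$B_u^S\sim B_*^Sp_u,\qquad B_*^S=\frac{8\alpha^\alpha}{(\alpha-1)(\alpha+2)^{\alpha+2}}.$$

If $\alpha<2$, the argument for (12) applies to $\phi_u$, with $v$ replaced by $v_*^Sp_uu^2$. If $\alpha>2$, the bound $|\lambda-\lambda(\infty)|\le\ell(F)/u$ beyond $u$ gives, uniformly on $\mathcal F$,
$$\operatorname{var}_F(\phi_u)-\operatorname{var}_F(X)=\big[\lambda(\infty)+o(1)+O\{\ell(F)/u\}\big]v_*^Sp_uu^2.$$
Thus the worst-case risk in (a), and the negative of the guaranteed gain in (b), both equal
$$wAv_*^Su^{2-\alpha}/n+(LAB_*^S)^2u^{-2\alpha}+o(t^{-2\alpha}).\tag{19}$$

Replace $(v_*^S,B_*^S)$ by $(v_*,B_*)$ in the two main terms of (19). By (18), the resulting expression is minimized at $u\sim t$, where it is asymptotic to $R_n$ or to $-G_n$. By rescaling $u$, the ratio of the two minima is
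$$\big\{(v_*^S/v_*)(B_*^S/B_*)^{2\gamma-1}\big\}^{2/(1+2\gamma)}.$$
This equals $K^{2/(1+2\gamma)}$, because
$$v_*^S/v_*=\gamma(1+2\gamma),\qquad B_*^S/B_*=4(1+\gamma)(1+2\gamma)^{-1-1/\gamma}.$$

It remains to justify the linearization in (a). Maximum likelihood matches the tilted mean of $V$ to the average $\bar V$ of $(1+u)/(1+X_i)$ over the $X_i>u$. Given $Y>u$, the variable $V$ is bounded, its variance is bounded away from zero, and $Y$ has mean $O(u)$. So, on a fixed neighbourhood of $E(V\mid Y>u)$, the fitted tail mean is a smooth function of $\bar V$ with second derivative $O(u)$. Its first derivative at that point is the least squares slope of $Y$ on $V$.

Since $np_u$ has order $u^2$, we have, uniformly on $\mathcal F_L$,
$$\bar V-E(V\mid Y>u)=O(u^{-1})+O_p\{(np_u)^{-1/2}\}=O_p(u^{-1}).$$
The fraction of observations above $u$ is $O_p(p_u)$. Hence $\hat\mu_u^S-\hat\mu_u^{\rm lin}=O_p(p_u/u)$, whereas $R_n^{1/2}$ has order $p_u$. $\square$

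### A.9. Proof of Proposition 2

By §A.7, under either threshold equation $np_t$ has order $t^{2\beta}$. Likewise $(v/n)^{1/2}$, $B$ and $H_n$ all have order $t^{1-\alpha-\beta}$.

Let a bar denote an average over the indicated sample. With probability tending to one $\bar W_Y>0$, and then
$$\check\mu-\hat\mu=\frac{\bar W_X}{\bar W_Y}\,\bar r_Y,\qquad\bar r_Y=(\bar Y-\mu_0)-(\bar\psi_Y-\mu_0).$$
The last term is $O_p\{(v/N)^{1/2}\}=o_p(H_n)$. Chebyshev's inequality and (2) give
$$\bar W_X/\bar W_Y=\lambda(\infty)+O(t^{-\beta})+O_p\{(np_t)^{-1/2}\}=\lambda(\infty)+O_p(t^{-\beta}).$$
Finally, the stable central limit theorem gives $\bar Y-\mu_0=O_p(N^{\gamma-1})$. This is $o_p(t^{1-\alpha})$ because $t^\alpha=o(N)$, so its product with the $O_p(t^{-\beta})$ term is $o_p(H_n)$. $\square$
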